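# The Optimal Cost of Implicit Metropolis–Hastings Is the KL Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A discriminator can correct a generative model by accepting or rejecting its samples. With independent proposals, an exact correction takes at least $e^K$ proposals, where $K$ is the KL divergence of the target from the model. We determine the cost when proposals are local moves in a Gaussian latent space. For every target and every dimension, the optimal expected number of proposals for an exact sample is $\Theta(1+K)$, with universal constants. This order is attained by the implicit Metropolis–Hastings algorithm with one fixed pairwise discriminator, provided that the step size and a stopping probability may depend on the current point. With $m$ proposals per round, the optimal number of rounds is $(1+o(1))K/\log m+O(1)$ as $m\to\infty$, uniformly over targets. No smoothness, isoperimetry or bounded density ratio is assumed. The main tool is a dimension-free lower bound on level sets of the Ornstein–Uhlenbeck maximal function. For bounded density ratios, we also give an approximate sampler whose error is controlled by cross-entropy losses.

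## 1 Introduction

Filtering the output of a generator with a discriminator is a simple way to improve it. Azadi et al. (2019) use rejection sampling for this purpose, and Turner et al. (2019) use independent Metropolis–Hastings. The limits of such filters are well understood. An exact sample requires at least as many independent proposals, on average, as the supremum of the density ratio (see Flamich, 2025). This is at least $e^K$. Block and Polyanskiy (2023) and Flamich and Wells (2024) treat approximate sampling, where the worst-case cost remains exponential.

Neklyudov, Egorov and Vetrov (2019) extend filtering to Markov proposals by means of a discriminator on pairs of points. They bound the bias of the resulting chain by the discriminator loss. In their experiments, local moves in the latent space outperform independent proposals, and Che et al. (2020) also report gains from latent chains. The loss bound does not account for these gains. Its constant is polynomial in $1/b$, where $[b,1]$ is the range of the discriminator, and representing the true ratio forces $b\le e^{-K}$.

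This leaves open what Markov proposals can achieve, and for which targets. The exact samplers with cost linear in $K$ that we know of require dimension one and a unimodal density ratio (Flamich, 2023). Rejection sampling along a diffusion path handles general targets. The method of Chen et al. (2026), for example, takes a number of steps nearly linear in an intrinsic dimension. However, it shifts its proposals by the score, and it approximately samples a smoothed target.

We answer the question for every target, using only accept/reject decisions on proposals that carry no directional information. As in the work on independent filters, we count proposals and do not restrict the complexity of the discriminator. Our contributions are the following.

- We prove that the optimal cost of an exact sample is $\Theta(1+K)$, and we find the sharp leading constant for large batches. The lower bound allows arbitrary branching and backtracking (Sections 3.1–3.4).
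- We show that the implicit Metropolis–Hastings algorithm with a stopping rule attains the optimal order (Section 3.5). A fixed step size, or the requirement that the target be stationary, can make the cost exponential (Section 3.1).
- We show that $n$ local proposals are equivalent to $e^{\Theta(n)}$ independent ones, up to exponentially small error (Section 3.6).
- We give a sampler trained by cross-entropy whose cost is nearly linear in the logarithm of the maximal density ratio (Section 3.7).

## 2 Background

### 2.1 Proposals in the latent space

Let $\gamma=\mathcal N(0,I_D)$ be the latent distribution. For $s\in(0,\infty]$, let $P_s(x,\cdot)$ be the law of

$$y=e^{-s}x+\sqrt{1-e^{-2s}}\,v,\qquad v\sim\gamma .$$

These kernels form the Ornstein–Uhlenbeck semigroup, which is reversible with respect to $\gamma$. They are also known as preconditioned Crank–Nicolson proposals (Cotter et al., 2013). We call $s$ the *step size* and $\theta=\arccos e^{-s}$ the *angle*. The step size $s=\infty$ gives an independent draw. Neklyudov et al. (2019) take $\theta=\pi/3$ and accept a move from $x$ to $y$ with probability $\min\{1,d(y,x)/d(x,y)\}$.

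The target $p$ is a distribution on the latent space. We write

$$h=dp/d\gamma,\qquad K=\mathrm{KL}(p\,\Vert\,\gamma),\qquad \gamma_A=\gamma(\,\cdot\mid A).$$

Suppose that a generator $g$ has output law $q$, and that a target on images has density $w$ with respect to $q$. Then $h=w\circ g$ defines a latent target with the same KL divergence, which $g$ maps to the image target. Our samplers observe latent points. If $g$ is injective, this is the same as observing images.

### 2.2 The cost of a sampler

A *sampler with batch size $m$* works in rounds.

1. In the first round it receives $m$ independent draws from $\gamma$.
2. In each later round it chooses $m$ pairs $(x,s)$, where each $x$ is a point received earlier. For each pair it receives an independent draw from $P_s(x,\cdot)$.
3. After an almost surely finite number $N$ of rounds, it stops and outputs one of the received points.

All decisions may depend measurably on the history and on private randomness. The sampler may be designed for $p$. This model includes rejection sampling, best-of-$M$ selection, Metropolis chains, and particle or tree searches built from the kernels $P_s$. We define

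$$N_m(p)=\inf\{\mathbb E N:\ \text{the output has law exactly } p\}.$$

Every received point has an absolutely continuous law, so only targets $p\ll\gamma$ can be sampled.

### 2.3 Two classical inequalities

All norms are taken with respect to $\gamma$. For an integrable $f\ge0$, put $\mathcal Mf=\sup_{0<s\le\infty}P_sf$. The maximal inequality of Stein (1961) and Rota (1962) states that

$$\|\mathcal Mf\|_r\le r'\|f\|_r,\qquad r>1,\quad r'=r/(r-1).\tag{1}$$

If $0\le f\le1$ and $\int f\,d\gamma>0$, the reverse logarithmic Sobolev inequality (see Bakry, Gentil and Ledoux, 2014) gives

$$|\nabla\log P_sf|^2\le\frac1s\log\frac1{P_sf}.\tag{2}$$

Appendix A recalls the short proofs.

## 3 The Cost of an Exact Correction

**Theorem 1.** *For every dimension $D$ and every target $p$ with $K<\infty$,*

$$\max\{1,K/4\}\le N_1(p)\le 2^{21}(1+K).$$

*Moreover, there is a universal constant $C$ such that, for all $m\ge3$,*

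$$\Big|N_m(p)-\frac K{\log m}\Big|\le C\Big(1+\frac{K\log\log m}{(\log m)^2}\Big).$$

*If $K=\infty$, then $N_m(p)=\infty$ for all $m$.*

The upper bound for $m=1$ is attained by a sampler that remembers only its current point.

> **Algorithm 1. Implicit Metropolis–Hastings with stopping**
>
> **Input:** step-size kernel $\kappa$, discriminator $d$, stopping probability $\sigma$.
>
> Draw $x\sim\gamma$ and repeat:
> 1. With probability $\sigma(x)$, **return** $x$.
> 2. Draw $s\sim\kappa(x,\cdot)$ and $y\sim P_s(x,\cdot)$.
> 3. With probability $\min\{1,d(y,x)/d(x,y)\}$, set $x\leftarrow y$.

**Theorem 2.** *For every $p$ with $K<\infty$, there are measurable $\kappa$, $d$ and $\sigma$ for which Algorithm 1 returns an exact sample from $p$ after at most $2^{21}(1+K)$ proposals in expectation.*

Table 1 compares these results with the cost of more restricted samplers.

| Sampler | Cost | Targets |
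|---|---|---|
| Independent proposals | at least $e^K$ | all |
| All angles at least $\pi/3$ | at least $e^{K/3}/4$ | all $\gamma_A$ |
| Any angles, chain leaves $p$ invariant | $\Omega(e^K)$ for error $1/4$ | all $(\gamma+\gamma_A)/2$ with $\gamma(A)$ small |
| Algorithm 1 | $\Theta(1+K)$ | all |
| $m$ proposals per round | $(1+o(1))K/\log m+O(1)$ rounds | all |

*Table 1: The cost of correcting a generator.*

We prove the lower bounds first. We then construct the sampler in three steps and remove its memory.

### 3.1 Lower bounds

**Proposition 1.** *If a sampler with batch size $m$ has output law $p$, then for every $r>1$,*

$$K\le r\log(1+2r'm)\,\mathbb EN.$$

*If $m=1$ and $N\le n$ almost surely, then $\|h\|_2\le5^n$.*

The proof, in Appendix B, applies the iteration of Rubio de Francia (1984). This produces a potential that no choice of point and step size can increase quickly.

Taking $r=2$ and $m=1$ gives $N_1(p)\ge K/(2\log5)\ge K/4$. Taking $r=1+1/\log m$ gives

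$$N_m(p)\ge\frac K{\log m+\log\log m+O(1)}.$$

This proves the lower bounds in Theorem 1, including the case $K=\infty$. Appendix B also shows that the second-order term in Theorem 1 has the correct order.

The next proposition explains the two ways in which Algorithm 1 departs from the original algorithm.

**Proposition 2.** *Let $a=\gamma(A)>0$.*

*(i) If a sampler with $m=1$ uses only angles at least $\theta\in(0,\pi/2)$, its output lies in $A$ with probability at most $4a^{\tan^2(\theta/2)}\,\mathbb EN$.*

*(ii) Let $p=(\gamma+\gamma_A)/2$, so that $K\le\frac12\log(1/a)$. Consider a Markov chain that at $x$ draws $s\sim\kappa(x,\cdot)$ and $y\sim P_s(x,\cdot)$, and then either stays or moves to $y$. If it leaves $p$ invariant and starts from $\gamma$, its total variation distance from $p$ after $n$ steps is at least $\frac12-(2n+1)\sqrt a$.*

For $p=\gamma_A$ we have $K=\log(1/a)$, and $\tan^2(\pi/6)=1/3$. This gives the second row of Table 1. The proof of Proposition 2 is in Appendix C.

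### 3.2 Every small set can be reached from a much larger set

The following estimate is the core of the upper bound.

**Proposition 3.** *If $0<\gamma(A)\le\delta\le1/4$, then*

$$\gamma(\mathcal M1_A>\delta)\ge\frac{\gamma(A)}{576\,\delta\log(1/\delta)}.\tag{3}$$

The set on the left consists of the points from which some step size reaches $A$ with probability greater than $\delta$. Different points may need very different step sizes, since $A$ has no regularity.

Inequality (3) is a Gaussian counterpart of the reverse weak-type inequality of Stein (1969). The classical proof uses cubes, and its constant depends on the dimension. We argue along paths instead.

Run a stationary Ornstein–Uhlenbeck process and follow the conditional probability that it ends in $A$. This martingale reaches $2\delta$ with probability of order $\gamma(A)/\delta$. By (2), it is then likely to stay above $\delta$ for a definite *fraction of the remaining time*, however short that time is. The maximal ergodic inequality converts this fraction into a lower bound on measure, at all time scales at once. The details are in Appendix D.

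### 3.3 From reaching a set to sampling it

Reaching $A$ is not enough, because the landing points could concentrate on a small part of $A$. We use (1) to control this. Fix $0<\delta\le2^{-17}$ and put

$$R=\frac1{1152\,\delta\log(1/\delta)}\ge8,\qquad c=\frac{\delta^2R}{32}\in(0,1).$$

**Proposition 4.** *Let $0<\gamma(A)\le\delta$. There are Borel sets $B$ and $A'\subseteq A$, and a Borel step size $s(x)$, such that*

$$\gamma(B)\ge R\gamma(A),\qquad P_{s(x)}(x,A')\ge\delta/2\quad\text{for all }x\in B,$$

*and the kernel $S(x,\cdot)=P_{s(x)}(x,\cdot\mid A')$ satisfies $c\,\gamma_BS\le\gamma_A$.*

The proof is in Appendix E. A sampler implements $S$ by a *rejection loop*: it proposes from $x$ with step size $s(x)$ and moves to the first proposal that lies in $A'$.

Thus a fraction $c$ of $\gamma_A$ can be produced cheaply from a set that is $R$ times larger. We split the remainder into conditioned Gaussians again. Similar slicing is used in channel simulation (Harsha et al., 2010).

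**Proposition 5.** *Let a distribution $\mu$ have density $f\le1/b$ with respect to $\gamma$. There is a random set $A\subseteq\{f>0\}$, taking countably many values, such that*

$$\mathbb E\gamma_A=\mu,\qquad \mathbb E\log\frac1{\gamma(A)}\le\log\frac1b,\qquad \mathbb E\,\gamma(A)^{-1/2}\le b^{-1/2}.$$

*For any $p$ with $K<\infty$ and any $\eta\in(0,1]$, there is a random set $A$, taking countably many values, with $\mathbb E\gamma_A=p$ and*

$$\mathbb E\log\frac1{\gamma(A)}\le(1+\eta)(K+2)+\log\frac2\eta.\tag{4}$$

The proof is also in Appendix E.

### 3.4 Assembling the sampler

The sampler first uses private randomness to draw a *plan*, working backwards from the target. It then executes the plan forwards. Passing through progressively rarer sets is the idea behind subset simulation (Au and Beck, 2001). Here the sets need not be nested, and no chain has to mix inside them.

**The plan.** Draw $A_0$ with $\mathbb E\gamma_{A_0}=p$, as in (4). Stop at the first index $T$ with $\gamma(A_T)>\delta$. For $n<T$, apply Proposition 4 to $A_n$ to obtain $B$ and $S$, and make one of two moves.

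- With probability $c$, set $A_{n+1}=B$ and $S_{n+1}=S$. We call this move a *lift*.
- Otherwise, consider the distribution $(\gamma_{A_n}-c\gamma_BS)/(1-c)$. It has a density at most $1_{A_n}/((1-c)\gamma(A_n))$. Draw $A_{n+1}\subseteq A_n$ from its decomposition in Proposition 5, and let $S_{n+1}$ be the identity kernel.

Only countably many sets can occur, so the construction is measurable. On $\{n<T\}$, it satisfies

$$\mathbb E[\gamma_{A_{n+1}}S_{n+1}\mid\text{plan up to step }n]=\gamma_{A_n}.\tag{5}$$

Put $\lambda_n=\log(1/\gamma(A_n))\ge0$. On $\{n<T\}$, the conditional mean of $\lambda_{n+1}-\lambda_n$ is at most

$$-c\log R+(1-c)\log\frac1{1-c}\le-c(\log R-1).$$

Hence $c(\log R-1)\,\mathbb E(n\wedge T)\le\mathbb E\lambda_0$ for all $n$, and $T$ has finite mean. The number $J$ of lifts satisfies

$$\mathbb EJ=c\,\mathbb ET\le\frac{\mathbb E\lambda_0}{\log R-1}.$$

The small constant $c$ has cancelled. This is what allows a sharp leading constant.

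**The execution.** Draw independent proposals until one lies in $A_T$. Then apply $S_T,\dots,S_1$ in this order. The current point lies in $A_n$ when $S_n$ is applied, so every rejection loop is well defined.

By (5) and induction,

$$p=\mathbb E[\gamma_{A_{n\wedge T}}S_{n\wedge T}\cdots S_1]$$

for every $n$. Evaluating both sides on a Borel set and letting $n\to\infty$ shows that the output has law exactly $p$.

**The cost.** The execution consists of $1+J$ rejection loops. In each loop, a round succeeds with probability at least $1-(1-\delta/2)^m$. Therefore

$$\mathbb EN\le\frac1{1-(1-\delta/2)^m}\left(1+\frac{(1+\eta)(K+2)+\log(2/\eta)}{\log R-1}\right).\tag{6}$$

For $m=1$, take $\delta=2^{-17}$ and $\eta=1$. Then $\mathbb EN\le2^{18}(2K+6)\le2^{21}(1+K)$.

For $m$ larger than a universal constant, take $\delta=2(\log m)/m$ and $\eta=1/\log m$. The first factor in (6) is then at most $m/(m-1)$, and

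$$\log R-1\ge\log m-2\log\log m-9.$$

Substituting in (6) gives the second upper bound in Theorem 1. The remaining values of $m$ are covered by $N_m\le N_1$, after enlarging $C$. This completes the proof of Theorem 1. ∎

### 3.5 A single discriminator suffices

For $m=1$, the sampler above keeps one current point. It proposes from that point, accepts or rejects, and eventually outputs its current point. We call any sampler of this form a *chain sampler*. Its decisions may depend on hidden information, such as the plan.

**Proposition 6.** *For every chain sampler with $\mathbb EN<\infty$, there is an instance of Algorithm 1 with the same output law and no larger expected cost.*

Theorem 2 follows. The proof, in Appendix F, averages the decisions over all visits to each point, as in Derman and Strauch (1966) and Lovász and Winkler (1995). It then adds a symmetric flow to put the acceptance rule in Metropolis form, in the spirit of Bierkens (2016). The resulting discriminator need not represent the density ratio of the target.

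### 3.6 Fixed budgets

The same construction compares local and independent proposals under a hard limit on their number.

**Proposition 7.** *Let $\beta=2^{-20}$ and $m=1$. If $h\le M$, there is an exact sampler with $\mathbb Ee^{\beta N}\le\sqrt{2M}$. Furthermore, for every integer $n\ge1$:*

*(i) Any law obtained by selecting one of at most $e^{\beta n}$ independent draws can be sampled with at most $n$ proposals, to total variation error $2e^{-\beta n/2}$.*

*(ii) Any law sampled with at most $n$ proposals can be obtained by selecting one of $200^n$ independent draws, to total variation error $2^{1-n}$.*

The proof is in Appendix G. In particular, for any measurable reward, the best-of-$M$ distribution can be sampled exactly with $O(1+\log M)$ proposals in expectation.

### 3.7 Relation to the cross-entropy

Theorem 2 asserts that a good discriminator exists. We now show that discriminators defined by a classification loss also avoid the exponential cost, at the price of logarithmic factors and a small smoothing. The construction follows a diffusion path, as in Chen et al. (2026), and estimates ratios between neighbouring levels, as in Rhodes, Xu and Gutmann (2020).

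Assume $h\le M$. Fix $\varepsilon\in(0,1/4]$ and $\tau\in(0,1]$, and put

$$\tilde p=(1-\varepsilon)p+\varepsilon\gamma,\qquad\Lambda=\log\frac M\varepsilon,\qquad L=\log\frac\Lambda{\varepsilon\tau},\qquad n=\lceil60\Lambda L\rceil.$$

Let $t_k=\tau(1+1/n)^k$ for $0\le k<H$, where $H-1$ is the first index with $t_{H-1}\ge n$. Put $t_H=\infty$ and $s_k=t_{k+1}-t_k$.

**Training.** At level $k$, draw $x\sim\tilde pP_{t_k}$, then $y\sim P_{s_k}(x,\cdot)$, and then $x'\sim P_{s_k}(y,\cdot)$. These draws require only samples from $p$. The loss is

$$\mathbb E\big[-\log d_k(x,y)-\log(1-d_k(x',y))\big].$$

Let $\Delta_k$ be its excess over the minimum among all measurable discriminators.

**Sampling.** Start from $y\sim\gamma$ and visit the levels $k=H-1,\dots,0$. At level $k$, make at most $\ell=\lceil3\log(H/\varepsilon)\rceil$ proposals $x\sim P_{s_k}(y,\cdot)$. Accept each with probability

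$$\min\Big\{1,\frac{d_k(x,y)}{e\,(1-d_k(x,y))}\Big\}.$$

Replace $y$ by the first accepted proposal, if there is one, and go to the next level.

**Proposition 8.** *This sampler uses $O(\Lambda L^3)$ proposals, and its output law $\hat p$ satisfies*

$$\|\hat p-pP_\tau\|_{TV}\le3\varepsilon+13\sum_{k<H}\sqrt{\Delta_k},\qquad H=O(\Lambda L^2).$$

The proof is in Appendix H. No minorization condition is needed, and the range $M$ of the density ratio enters only through its logarithm. The smoothed target $pP_\tau$ converges to $p$ in total variation as $\tau\to0$.

## 4 Conclusion

Up to universal constants, one plus the KL divergence of a target from a Gaussian generator is the number of accept/reject steps needed to correct the generator exactly. With large batches, each round of $m$ proposals is worth $(1+o(1))\log m$ nats for every target. The advantage of Markov proposals over independent ones is therefore exponential, whatever the shape of the target.

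These results concern the number of proposals. We do not claim that the discriminator of Theorem 2 can be computed or learned efficiently, and we have not optimized the constant $2^{21}$. Whether a loss computed from samples can achieve the cost $O(1+K)$ remains open.

## Appendix A. The classical inequalities

The density of $P_s(x,\cdot)$ with respect to $\gamma$ is continuous in $(s,x)$ and at most $(1-e^{-2s})^{-D/2}e^{|x|^2/2}$. Thus, for integrable $f$, the function $P_sf(x)$ is continuous on $(0,\infty]\times\mathbb R^D$. The supremum defining $\mathcal Mf$ may therefore be taken over positive rationals.

Let $(X_t)_{t\in\mathbb R}$ be the stationary Ornstein–Uhlenbeck process, with $dX_t=-X_t\,dt+\sqrt2\,dW_t$. By reversibility,

$$P_sf(X_s)=\mathbb E[f(X_0)\mid X_u,\ u\ge s],$$

which is a reverse martingale in $s$. Also, $P_{2s}f(X_0)=\mathbb E[P_sf(X_s)\mid X_0]$. Jensen's inequality and Doob's $L^r$ inequality give (1).

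For (2), write $F(v)=f(e^{-s}x+\sqrt{1-e^{-2s}}\,v)$ and $u=\mathbb EF=P_sf(x)$. Differentiating the kernel gives

$$\nabla P_sf(x)=(e^{2s}-1)^{-1/2}\,\mathbb E[F(v)v].$$

For a unit vector $z$ and $\lambda>0$, Jensen's inequality under the density $F/u$ gives

$$\frac\lambda u\,\mathbb E[F(v)\,v\cdot z]\le\log\frac{\mathbb E[F(v)e^{\lambda v\cdot z}]}u\le\frac{\lambda^2}2+\log\frac1u.$$

Optimizing yields $|\mathbb E[F(v)v]|^2\le2u^2\log(1/u)$. Since $e^{2s}-1\ge2s$, inequality (2) follows.

## Appendix B. Proof of Proposition 1

Let $f\ge0$ with $\|f\|_r=1$, and define

$$V=\sum_{k\ge0}(2r')^{-k}\mathcal M^kf.$$

Then $V\ge f$, and $\|V\|_r\le2$ by (1). For every $s$, we have $P_sV\le2r'V$ at every point. Also $V\ge\int f\,d\gamma/(2r')>0$.

Let $Z_n$ be the maximum of $V$ over the points received in the first $n\wedge N$ rounds. It is finite almost surely, because these points have absolutely continuous laws. Let $\mathcal F_n$ contain the private randomness and the first $n$ rounds. Bounding a maximum by a sum gives

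$$\mathbb EZ_1\le2m,\qquad\mathbb E[Z_{n+1}\mid\mathcal F_n]\le(1+2r'm)Z_n.\tag{7}$$

In the identity

$$\log Z_N=\log Z_1+\sum_{n\ge1}1_{\{N>n\}}\log\frac{Z_{n+1}}{Z_n},$$

the summands are nonnegative and $\{N>n\}\in\mathcal F_n$. Conditional Jensen's inequality therefore gives

$$\mathbb E\log Z_N\le\log(1+2r'm)\,\mathbb EN.$$

Take $f=h^{1/r}$. The output $Y$ satisfies $\log h(Y)\le r\log Z_N$, which proves the first claim.

If $m=1$ and $N\le n$, take $r=2$. By (7), every $f\ge0$ with $\|f\|_2=1$ satisfies $\int fh\,d\gamma\le\mathbb EZ_n\le2\cdot5^{n-1}$. Duality gives the second claim. ∎

**The second-order term.** Let $p=\mathcal N(\sqrt{2K}\,e_1,I_D)$. By Cauchy–Schwarz, every proposal satisfies $y_1^2\le x_1^2+v_1^2$. In one round, the largest received value of $x_1^2/2$ thus increases by at most the maximum of $m$ independent copies of $v_1^2/2$.

For $u>0$, the Gaussian tail bound shows that this maximum has mean at most $u+me^{-u}/\sqrt{\pi u}$. Take $u=\log m-\frac12\log\log m$. Since $\mathbb E_p[x_1^2/2]\ge K$, summing over rounds gives

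$$N_m(p)\ge\frac K{\log m-\frac12\log\log m+O(1)}.$$

So the order $K\log\log m/(\log m)^2$ in Theorem 1 cannot be improved.

## Appendix C. Proof of Proposition 2

**(i)** Put $\rho=\cos\theta=e^{-s_0}$ and $r=1+1/\rho$, so that $r'=1+\rho$. Nelson's (1973) hypercontractivity theorem states that $\|P_sf\|_r\le\|f\|_{1+e^{-2s}(r-1)}$. Let

$$\mathcal M_0f=\sup_{s\ge s_0}P_sf=\mathcal MP_{s_0}f.$$

Hypercontractivity and (1) give $\|\mathcal M_0f\|_r\le2\|f\|_{1+\rho}$.

Set $\delta=4a^{(1-\rho)/(1+\rho)}=4a^{\tan^2(\theta/2)}$. If $\gamma(E)\le2a$, Markov's inequality gives

$$\gamma(\mathcal M_01_E>\delta)^{1/r}\le\frac{2(2a)^{1/(1+\rho)}}\delta\le a^{1/r}.$$

Hence the increasing sets

$$E_0=A,\qquad E_{k+1}=A\cup\{\mathcal M_01_{E_k}>\delta\}$$

all have measure at most $2a$. Their union $E$ contains $A$ and has $\gamma(E)\le2a\le\delta$. By monotone convergence, $\mathcal M_01_E\le\delta$ outside $E$.

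Until a point of $E$ has been received, each new point lies in $E$ with conditional probability at most $\delta$. The probability of ever receiving one is therefore at most $\sum_n\delta\,\mathbb P(N\ge n)=\delta\,\mathbb EN$.

**(ii)** The bound on $K$ follows from convexity of the KL divergence. Since $\gamma\le2p$ and $p$ is invariant, the law of the chain is at most $2p$ at all times. Outside $A$, we have $2p=\gamma$. The probability of entering $A$ at any given step is thus at most $\int\mathcal M1_A\,d\gamma\le2\sqrt a$, by (1). After $n$ steps, the chain lies in $A$ with probability at most $a+2n\sqrt a$, whereas $p(A)\ge1/2$. ∎

## Appendix D. Proof of Proposition 3

Write $a=\gamma(A)$ and $B=\{\mathcal M1_A>\delta\}$. Let $X$ be the stationary process of Appendix A, with its natural filtration. For a horizon $T$, put

$$U_t=P_{T-t}1_A(X_t),\qquad0\le t<T.$$

This is a bounded continuous martingale. Since $X$ has continuous paths, Lévy's zero–one law gives $U_t\to1_A(X_T)$ almost surely as $t\uparrow T$. By Itô's formula and (2),

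$$d\langle U\rangle_t=2|\nabla P_{T-t}1_A(X_t)|^2\,dt\le\frac{2U_t^2\log(1/U_t)}{T-t}\,dt.\tag{8}$$

**Reaching the level $2\delta$.** Let $\zeta$ be the first time before $T$ at which $U_t\ge2\delta$, with $\zeta=T$ if there is none. Let

$$E=\{U_0<2\delta,\ \zeta<T\}.$$

On $E$, continuity gives $U_\zeta=2\delta$. On $\{\zeta=T\}$, the terminal value lies in $\{0,1\}$ and is at most $2\delta$, so it is zero. Optional stopping gives

$$a=\mathbb E[U_0;\,U_0\ge2\delta]+2\delta\,\mathbb P(E).$$

As $T\to\infty$, we have $U_0\to a\le\delta$ in $L^2$, so the first term tends to zero. Fix $T$ large enough that

$$\mathbb P(E)\ge\frac a{4\delta}.$$

**Staying above $\delta$.** Put $\eta=1/(72\log(1/\delta))\le1/2$. On $E$, let $\zeta'=\zeta+\eta(T-\zeta)$. Let $\xi$ be the minimum of $\zeta'$ and the first time after $\zeta$ at which $U$ leaves $(\delta,3\delta)$. By (8), on $E$,

$$\mathbb E[(U_\xi-U_\zeta)^2\mid\mathcal F_\zeta]\le18\delta^2\log\frac1\delta\,\log\frac1{1-\eta}\le36\eta\delta^2\log\frac1\delta=\frac{\delta^2}2.$$

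Leaving the interval requires a displacement of $\delta$. So, with conditional probability at least $1/2$, we have $U_t>\delta$ throughout $[\zeta,\zeta']$. Whenever $U_t>\delta$, the point $X_t$ lies in $B$. Consequently,

$$\mathbb P\left(\sup_{u>0}\frac1u\int_0^u1_B(X_{T-t})\,dt\ge\eta\right)\ge\frac a{8\delta}.\tag{9}$$

**From time to measure.** The maximal ergodic inequality states that a nonnegative, measurable, stationary process $(Y_t)$ satisfies

$$\mathbb P\left(\sup_{u>0}\frac1u\int_0^uY_t\,dt\ge\eta\right)\le\frac{\mathbb EY_0}\eta.$$

Apply it to $Y_t=1_B(X_{T-t})$ and compare with (9). This gives $\gamma(B)\ge\eta a/(8\delta)$, which is (3). ∎

## Appendix E. Proofs of Propositions 4 and 5

### E.1 Proposition 4

Write $a=\gamma(A)$. By Proposition 3, and since $\gamma$ has no atoms, there is a Borel set $B_0\subseteq\{\mathcal M1_A>\delta\}$ with $\gamma(B_0)=2Ra$. Enumerate the positive rationals. For $x\in B_0$, let $s(x)$ be the first of them with $P_{s(x)}(x,A)>\delta$.

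Let $G$ be the density, with respect to $\gamma$, of the measure $\int_{B_0}P_{s(x)}(x,\cdot)\,\gamma(dx)$. For $f\ge0$ in $L^2$, inequality (1) gives

$$\int fG\,d\gamma\le\int_{B_0}\mathcal Mf\,d\gamma\le2\gamma(B_0)^{1/2}\|f\|_2.$$

Thus $\|G\|_2^2\le4\gamma(B_0)$. For the set $O=\{G>16/\delta\}$, it follows that

$$\int_{B_0}P_{s(x)}(x,O)\,\gamma(dx)=\int_OG\,d\gamma\le\frac\delta{16}\|G\|_2^2\le\frac\delta4\gamma(B_0).$$

Define

$$B=\{x\in B_0:\ P_{s(x)}(x,O)\le\delta/2\},\qquad A'=A\setminus O.$$

Markov's inequality gives $\gamma(B)\ge\gamma(B_0)/2=Ra$. For $x\in B$, we have $P_{s(x)}(x,A')\ge\delta/2$. Finally, the density of $\gamma_BS$ is at most

$$\frac2\delta\cdot\frac{G\,1_{A'}}{\gamma(B)}\le\frac{32}{\delta^2R}\cdot\frac{1_A}a=\frac{1_A}{ca}.\qquad∎$$

### E.2 Proposition 5

Expand $bf\in[0,1]$ in binary, as $bf=\sum_{i\ge1}2^{-i}1_{E_i}$, and put $a_i=\gamma(E_i)$. Then $\sum_i2^{-i}a_i=b$. Choose $A=E_i$ with probability $2^{-i}a_i/b$. This gives $\mathbb E\gamma_A=\mu$.

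For a concave function $\phi$ with $\phi(0)=0$, Jensen's inequality gives

$$\mathbb E\frac{\phi(\gamma(A))}{\gamma(A)}=\frac1b\sum_i2^{-i}\phi(a_i)\le\frac{\phi(b)}b.$$

The choices $\phi(a)=a\log(1/a)$ and $\phi(a)=\sqrt a$ prove the first part.

For general $p$, let $D_0=\{h\le1\}$ and $D_j=\{e^{j-1}<h\le e^j\}$ for $j\ge1$. Choose $j$ with probability $p_j=p(D_j)$. Apply the first part to $p(\cdot\mid D_j)$, whose density is at most $e^j/p_j$. Then

$$\mathbb E\log\frac1{\gamma(A)}\le\sum_jjp_j+\sum_jp_j\log\frac1{p_j}.$$

Gibbs' inequality against the distribution $(1-e^{-\eta})e^{-\eta j}$ bounds the second sum by $\eta\sum_jjp_j+\log(2/\eta)$. Since $u\log u\ge-1/e$,

$$\sum_jjp_j\le1+\mathbb E_p\log^+h\le K+2.$$

This proves (4). ∎

## Appendix F. Proof of Proposition 6

Let $Z_1\sim\gamma,Z_2,\dots,Z_N\sim p$ be the successive current points. For $n<N$, let $s_n$ be the step size used at $Z_n$, and let $Y_n$ be the resulting proposal. Define the finite measures

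$$\mu=\mathbb E\sum_{n\le N}\delta_{Z_n},\qquad\nu=\mathbb E\sum_{n<N}\delta_{(Z_n,s_n)},\qquad F=\mathbb E\sum_{n<N}1_{\{Y_n\text{ accepted}\}}\,\delta_{(Z_n,Y_n)}.$$

The total mass of $\mu$ is $\mathbb EN$, and the first marginal of $\nu$ is $\mu-p$.

**Stopping rule and step size.** Put $\sigma=dp/d\mu\in[0,1]$, and disintegrate

$$\nu(dx,ds)=(\mu-p)(dx)\,\kappa(x,ds).$$

Let $Q(x,\cdot)=\int P_s(x,\cdot)\,\kappa(x,ds)$. The measure $(\mu-p)(dx)\,Q(x,dy)$ counts all proposed moves, so it dominates $F$. Both measures are absolutely continuous with respect to $\gamma\otimes\gamma$. Denote their densities by $w$ and $f$ respectively, chosen so that $0\le f\le w<\infty$ everywhere.

Telescoping $\delta_{Z_N}-\delta_{Z_1}$ shows that the marginals $F_1,F_2$ of $F$ satisfy

$$F_2-F_1=p-\gamma.\tag{10}$$

**Discriminator.** Let $F'$ have density

$$f'(x,y)=f(x,y)+\min\{(w-f)(x,y),\ (w-f)(y,x)\}.$$

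The added term is symmetric, so $F'$ also satisfies (10). Moreover $f'\le w$, and for every pair, equality holds in at least one of the two orders.

Set $\alpha=f'/w$, with $\alpha=1$ where $w=0$. Then $\max\{\alpha(x,y),\alpha(y,x)\}=1$. With $d(y,x)=\alpha(x,y)$ and the convention $1/0=\infty$, this gives

$$\min\{1,d(y,x)/d(x,y)\}=\alpha(x,y).$$

**Correctness.** Let $U$ be the sub-Markov kernel of one iteration of Algorithm 1, in which stopping removes mass. Since $(1-\sigma)\mu=\mu-p$, equation (10) gives

$$\mu U=(\mu-p)-F_1'+F_2'=\mu-\gamma.$$

Iterating $\mu=\gamma+\mu U$ shows that $\mu'=\sum_{n\ge0}\gamma U^n$ satisfies $\mu'\le\mu$.

The mass of $\mu'$ is the expected cost of Algorithm 1, including the initial draw. It is at most $\mathbb EN$, so the algorithm stops almost surely. Its output law is $\sigma\mu'\le\sigma\mu=p$. Both sides are probability measures, so they are equal. ∎

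## Appendix G. Proof of Proposition 7

Use the sampler of Section 3.4 with $\delta=2^{-17}$. Draw $A_0$ by the first part of Proposition 5, with $b=1/M$. Let $J_n$ count the lifts among the first $n$ moves of the plan.

The process $2^{J_n/2}\gamma(A_n)^{-1/2}$, stopped at $T$, is a supermartingale. Indeed, one move multiplies it in conditional expectation by at most

$$c\sqrt{2/R}+(1-c)^{1/2}\le\frac c2+1-\frac c2=1.$$

Fatou's lemma gives $\mathbb E2^{J/2}\le\sqrt M$.

Given the plan and the earlier loops, the length of each loop is geometric with some success probability $q\ge\delta/2=4\beta$. Its moment generating function at $\beta$ is

$$\frac q{e^{-\beta}-1+q}\le\frac q{q-\beta}\le\frac43\le\sqrt2.$$

Hence $\mathbb Ee^{\beta N}\le\mathbb E2^{(1+J)/2}\le\sqrt{2M}$.

For (i), a union bound shows that the selected point has density at most $e^{\beta n}$. Therefore $\mathbb P(N>n)\le\sqrt2\,e^{-\beta n/2}$, and we may halt the exact sampler after $n$ proposals.

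For (ii), Proposition 1 gives $p(h>50^n)\le25^n/50^n=2^{-n}$. Accept an independent draw with probability $\min\{1,h/50^n\}$. The accepted point has density at least $\min\{h,50^n\}$, so its law is within $2^{-n}$ of $p$. Each draw is accepted with probability at least $50^{-n}/2$. All $200^n$ draws are thus rejected with probability at most $\exp(-4^n/2)\le2^{-n}$. ∎

## Appendix H. Proof of Proposition 8

We have $\Lambda,L\ge1$ and $H\le2n\log(n/\tau)+2=O(\Lambda L^2)$. The cost is at most $1+H\ell=O(\Lambda L^3)$. Moreover, $n\le61e^{2L}\varepsilon\tau$, so $H\le4n^2/\tau\le61^2e^{4L}\varepsilon$. It follows that

$$\eta:=e^{1-n/(4\Lambda)}\le e^{1-15L}\le\varepsilon/H.$$

**The exact backward kernel.** Let $u_t=P_t((1-\varepsilon)h+\varepsilon)$, which takes values in $[\varepsilon,M]$. In a training pair at level $k$, reversibility shows that the conditional law of $x$ given $y$ is

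$$B_k(y,dx)=r(x,y)\,P_{s_k}(y,dx),\qquad r(x,y)=\frac{u_{t_k}(x)}{u_{t_{k+1}}(y)}.$$

This kernel maps $\tilde pP_{t_{k+1}}$ to $\tilde pP_{t_k}$.

Fix $y$, and draw $x\sim P_{s_k}(y,\cdot)$ using a Gaussian vector $v$. By (2), applied to $u_0/M$, the variable $Z=\log r(x,y)$ is a Lipschitz function of $v$. Its squared Lipschitz constant is at most

$$(1-e^{-2s_k})\frac\Lambda{t_k}\le\frac{2\Lambda\min\{s_k,1\}}{t_k}\le\frac{2\Lambda}n.$$

Since $\mathbb Ee^Z=1$, we have $\mathbb EZ\le0$. Gaussian concentration gives $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\Lambda/n}$ for $\lambda\ge0$. With $\lambda=n/(2\Lambda)\ge1$, we obtain

$$\mathbb E[r;\,r>e]\le e^{1-\lambda}\,\mathbb Ee^{\lambda Z}\le\eta.$$

**The optimal discriminator.** The loss is minimized by $d_k^*=r/(1+r)$, for which the acceptance probability is $\alpha^*=\min\{1,r/e\}$. Its mean is at least $(1-\eta)/e\ge1/3$. An accepted point has density at least $r1_{\{r\le e\}}$ with respect to $P_{s_k}(y,\cdot)$. With at most $\ell$ attempts, the resulting kernel is therefore within

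$$\eta+(2/3)^\ell\le2\varepsilon/H$$

of $B_k(y,\cdot)$ in total variation.

**The learned discriminator.** Let $\mathbb E'$ denote expectation over $y\sim\tilde pP_{t_{k+1}}$ and $x\sim P_{s_k}(y,\cdot)$. By Pinsker's inequality,

$$\Delta_k=\mathbb E'\big[(1+r)\,\mathrm{KL}(\mathrm{Ber}(d_k^*)\Vert\mathrm{Ber}(d_k))\big]\ge2\,\mathbb E'(d_k-d_k^*)^2.$$

The map $d\mapsto\min\{1,d/(e(1-d))\}$ is $6$-Lipschitz on $[0,1]$. The learned acceptance probability $\alpha$ therefore satisfies $\mathbb E'|\alpha-\alpha^*|\le6\sqrt{\Delta_k/2}$.

Couple the learned and optimal loops by using the same proposals and uniform variables. For every $y$, the optimal loop makes at most three attempts in expectation. Averaged over $y$, the two loops thus disagree with probability at most $18\sqrt{\Delta_k/2}\le13\sqrt{\Delta_k}$.

Replace the learned kernels by the $B_k$ one at a time, starting from level $H-1$. Each comparison is then made under the exact marginal $\tilde pP_{t_{k+1}}$, and later kernels do not increase total variation distance. Summing over levels gives

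$$\|\hat p-\tilde pP_\tau\|_{TV}\le2\varepsilon+13\sum_{k<H}\sqrt{\Delta_k}.$$

Finally, $\|\tilde pP_\tau-pP_\tau\|_{TV}\le\varepsilon$. ∎
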